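\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Ker}{\mathcal{K}}
\newcommand{\Dom}{\mathrm{Dom}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Negative moments of the Malliavin matrix, score functions,\\ and the Radon--Hurwitz numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malliavin calculus represents the score of a nonlinear diffusion model in $\R^m$ by means of a covering vector field. To construct this field, Mirafzali, Proske, Gupta, Venturi and Marinescu assume that the smallest eigenvalue of the Malliavin matrix has a negative moment of order greater than $2(m+1)$. We ask how far this order can be lowered if the score is to remain a continuous function. For smooth Wiener functionals, standard integration by parts gives a $\mathcal C^1$ density from any order greater than $m+1$. We prove that $m+1$ is optimal if and only if $m\in\{1,2,3,7\}$. Likewise, the classical order $m$ for a continuous density is optimal if and only if $m\in\{1,2,4,8\}$. In general, the critical order for a $\mathcal C^r$ density is $m+r$ when $m\le\rho(m+r)+1$, where $\rho$ is the Radon--Hurwitz function, and is at most $m+r-1/8$ otherwise. For fixed $r$ and large $m$ it lies between $3m/4$ and $35m/36+O(\log m)$. The lower bounds come from explicit quadratic and cubic Gaussian polynomials. The upper bounds combine a reduction to finite dimensions with topological obstructions for the second derivative.
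\end{abstract}

\section{Introduction}
\label{sec:intro}

A score-based generative model \cite{Song} runs a diffusion backwards in time, and in doing so evaluates the score $\nabla_y\log p_t(y)$ at each point that the sampler visits. When the forward stochastic differential equation (SDE) is nonlinear, the density is not explicit and one turns to probabilistic representations of the score \cite{MGW,Ni,Sun,Survey}. Mirafzali, Proske, Gupta, Venturi and Marinescu \cite{MPG} write it as a conditional expectation of the Skorokhod integral of a covering vector field, and compute that integral from the first and second variation processes. Their existence theorem for the covering field \cite[Theorem 3.1]{MPG} assumes that $\E[\lambda^{-q}]<\infty$ for some $q>2(m+1)$, where $\lambda$ is the smallest eigenvalue of the $m\times m$ Malliavin matrix.

For a smooth functional, the covering field is already Skorokhod integrable when $q>2$, and the representation then holds almost everywhere. The dimension enters when one wants to evaluate the score at a point. By results of Malliavin, Shigekawa, and Bally and Caramellino \cite{Malliavin,Shigekawa,BC}, the density is bounded and continuous if the Skorokhod weights have a moment of order greater than $m$. Each integration by parts costs one power of $\lambda^{-1}$, so this leads to the condition $q>m$. The same count leads to $q>m+r$ for a density of class $\mathcal C^r$. We regard this condition as known, and call $m+r$ the classical exponent.

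In this paper we determine exactly when the classical exponent can be improved. The answer is topological: $m+r$ is optimal if and only if $m\le\rho(m+r)+1$, where $\rho(n)-1$ is the largest number of pointwise independent vector fields on the sphere $\Sph^{n-1}$. For the score, this singles out the dimensions $1$, $2$, $3$ and $7$. In all other dimensions we prove a better criterion, and in high dimension the gain is a fixed fraction of $m$. We also construct an example showing that the gain never exceeds $(m-1)/4$.

Several lines of work are related. Conditions involving finitely many negative moments or few Malliavin derivatives appear in \cite{CCL,Zhang}. Glazer, Hendel and Sodin \cite{GHS} deduce $L^{1+\epsilon}$ integrability of the image of a measure under an analytic map from negative moments of its Jacobian minors, and polynomial images are studied in \cite{Kosov,KZ}. To our knowledge, the critical exponent for the smallest eigenvalue has not been examined before. We use several existing ideas. Differentiation along independent Gaussian directions is due to Bouleau \cite{Bouleau}, and was applied to the regularity of laws by Herry, Malicet and Poly \cite{HMP}. Kane \cite{Kane} restricts Gaussian polynomials to random circles, and our slices are a higher-dimensional version of this device. The topological input is due to Adams, Lax and Phillips \cite{ALP} and to Atiyah \cite{Atiyah}. The Radon--Hurwitz obstruction is also familiar in harmonic analysis, where it limits the codimensions in which curvature can be nondegenerate (see \cite{Gressman}). Here it is used in the opposite direction, to prove faster Fourier decay.

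The paper is organised as follows. Section \ref{sec:main} defines the critical exponent and states the main theorem. Section \ref{sec:slices} relates this exponent to the score formula and reduces the upper bounds to a finite-dimensional estimate. Section \ref{sec:examples} contains the examples behind the lower bounds. Section \ref{sec:proof} proves the finite-dimensional estimate and the main theorem. Section \ref{sec:sde} specialises the results to diffusion processes.

\section{Problem statement and main result}
\label{sec:main}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ and let $H=L^2([0,T];\R^d)$. We write $D$ for the Malliavin derivative, $\delta$ for the Skorokhod integral, and $\DD^\infty=\bigcap_{k,p}\DD^{k,p}$; see \cite{Nualart}. For $F=(F^1,\dots,F^m)\in(\DD^\infty)^m$, put
\[
\gamma_F^{ij}=\langle DF^i,DF^j\rangle_H,\qquad \lambda_F=\lambda_{\min}(\gamma_F),\qquad
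u_k=\sum_{j=1}^m(\gamma_F^{-1})_{kj}\,DF^j .
\]
The score formula of \cite{MPG}, in which $F$ is the terminal value of an SDE, reads
\begin{equation}
\partial_{y_k}\log p_F(y)=-\E\left[\delta(u_k)\mid F=y\right].
\label{score}
\end{equation}
For an integer $r\ge0$, we define the \emph{critical exponent}
\[
q_*(m,r)=\inf\Big\{q>0:\ \text{every $F\in(\DD^\infty)^m$ with $\E[\lambda_F^{-q}]<\infty$ has a $\mathcal C^r$ density}\Big\}.
\]
The case relevant to \eqref{score} is $r=1$.

Recall the Radon--Hurwitz function: if $n$ is an odd multiple of $2^{4i+j}$, with $0\le j\le3$, then $\rho(n)=8i+2^j$. We prove the following.

\begin{theorem}[Critical exponent for the regularity of the density]
\label{thm:main}
Let $m\ge1$ and $r\ge0$ be integers.
\begin{enumerate}[label=(\roman*)]
\item If $m\le\rho(m+r)+1$, then $q_*(m,r)=m+r$.
\item If $m>\rho(m+r)+1$, then $q_*(m,r)\le m+r-\frac18$.
\item In all cases,
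\[
m+r-\frac{m-1}{4}\ \le\ q_*(m,r)\ \le\ m+r-\frac{m-12-2\log_2(m+r)}{36}.
\]
\end{enumerate}
In particular,
\[
q_*(m,0)=m\iff m\in\{1,2,4,8\},\qquad\quad q_*(m,1)=m+1\iff m\in\{1,2,3,7\}.
\]
\end{theorem}

\noindent
When $q$ exceeds one of these upper bounds, the proof shows that $|t|^r\,\E[e^{it\cdot F}]$ is integrable over $\R^m$. The density and its derivatives up to order $r$ are therefore also bounded. For $m\in\{1,2,3,7\}$ and $r=1$, the extremal functional has density proportional to $e^{-|y|}$, so its score is $-y/|y|$. Outside case (i), we do not determine the exact value of $q_*(m,r)$.

The mechanism is as follows. If the classical exponent is nearly attained, then on small balls $F$ must resemble a quadratic map in exactly $2(m+r)$ variables. Its Hessians form an $m$-parameter linear family of symmetric matrices of that size. Unless $m\le\rho(m+r)+1$, one of these matrices is singular. The set where $\lambda_F$ is small is then stretched along the kernel, and becomes too large for the assumed moment to be finite.

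\section{Covering vector fields and Gaussian slices}
\label{sec:slices}

We first record what the critical exponent means for \eqref{score}. The argument is standard.

\begin{theorem}[Pointwise score formula]
\label{thm:score}
Let $F\in(\DD^\infty)^m$ satisfy $\E[\lambda_F^{-q}]<\infty$ for some $q>2$. Then $u_k\in\Dom(\delta)$. If also $q>q_*(m,1)$, then the right-hand side of \eqref{score} has a continuous version on $\{p_F>0\}$, for which \eqref{score} holds at every point of this set.
\end{theorem}

\begin{proof}
View $\mathsf T=DF$ as an operator from $H$ to $\R^m$, and let $G=(\gamma_F+\epsilon I)^{-1}$ and $u^\epsilon_k=\mathsf T^*Ge_k$. We have $\|G\|\le\lambda_F^{-1}$, $\|\mathsf T^*G\|\le\lambda_F^{-1/2}$ and $\|\mathsf T^*G\mathsf T\|\le1$. The product rule gives
\[
\|u^\epsilon_k\|_H\le\lambda_F^{-1/2},\qquad \|Du_k^\epsilon\|_{H\otimes H}\le3\lambda_F^{-1}\|D^2F\|_{H\otimes H\otimes\R^m}.
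\]
By H\"older's inequality, $u_k^\epsilon$ is bounded in $\DD^{1,2}(H)$, so its limit $u_k$ lies in $\DD^{1,2}(H)\subset\Dom(\delta)$. Duality gives $\E[\partial_k\varphi(F)]=\E[\varphi(F)\delta(u_k)]$ for test functions $\varphi$. If $p_F\in\mathcal C^1$, this says that $\partial_kp_F=-p_F\,\E[\delta(u_k)\mid F=\cdot\,]$ almost everywhere, which proves the claim.
\end{proof}

For an $m\times\ell$ matrix $M$ with $\ell\ge m$, let $s(M)=\min_{|\theta|=1}|M^\top\theta|$ be its smallest singular value. If $\Gamma$ is such a matrix with independent standard Gaussian entries, then
\begin{equation}
\E[s(\Gamma)^{-a}]<\infty\qquad\text{for }0<a<\ell-m+1 .
\label{gauss}
\end{equation}
Indeed, $s(\Gamma)^{-2}\le\operatorname{Tr}[(\Gamma\Gamma^\top)^{-1}]$, and each diagonal entry of $(\Gamma\Gamma^\top)^{-1}$ is the reciprocal of a $\chi^2_{\ell-m+1}$ variable.

We write $\Ball_R$ for the closed ball of radius $R$ about the origin of $\R^\ell$. For smooth $f:\R^\ell\to\R^m$, we denote the Jacobian matrix by $\partial f$ and set $\|f\|_K=\max_{1\le i\le K}\sup_{\Ball_2}\|\partial^if\|$, using operator norms. The next theorem replaces $F$ by a random map of finitely many variables without losing any negative moments.

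\begin{theorem}[Gaussian slices]
\label{thm:slices}
Let $F\in(\DD^\infty)^m$ satisfy $\E[\lambda_F^{-q}]<\infty$, and let $\ell>2q+m-1$. There is a random smooth map $f:\R^\ell\to\R^m$ such that
\begin{enumerate}[label=(\roman*)]
\item $f(x)$ has the law of $F$ for every $x$;
\item $\|f\|_K$ has moments of all orders for every $K$;
\item $\sup_{x\in\Ball_2}\E[s(\partial f(x))^{-2q}]<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbf B=(B^0,\dots,B^\ell)$ consist of independent copies of $B$. Each $R\in SO(\ell+1)$ acts by $(R\mathbf B)^i=\sum_jR_{ij}B^j$ and preserves the law of $\mathbf B$. If $G$ is a polynomial functional of $\mathbf B$ and $\Omega$ is skew-symmetric, then
\[
\frac{d}{dh}\Big|_{h=0}G(e^{h\Omega}R\mathbf B)=(\mathcal X_\Omega G)(R\mathbf B),\qquad \mathcal X_\Omega G=\delta(\Omega^\top DG),
\]
because the trace term in the Skorokhod integral vanishes by skew-symmetry. The operator $\mathcal X_\Omega$ is continuous on $\DD^\infty$ by Meyer's inequalities \cite[Proposition 1.5.7]{Nualart}. Iterate the identity and apply the Sobolev embedding on the compact group $SO(\ell+1)$. This bounds each $L^p$ norm of $\|R\mapsto G(R\mathbf B)\|_{\mathcal C^K}$ by a continuous seminorm of $G\in\DD^\infty$.

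Now take $G=F(B^0)$ and approximate $F$ by polynomials in $\DD^\infty$. Since $G(R\mathbf B)$ depends only on the first row of $R$, we obtain a smooth version of
\[
\tilde f(\zeta)=F\Big(\sum_{j=0}^\ell\zeta_jB^j\Big),\qquad\zeta\in\Sph^\ell,
\]
whose $\mathcal C^K$ norms have all moments. Set $f(x)=\tilde f(\zeta(x))$, where $\zeta(x)=(1,x)/\sqrt{1+|x|^2}$. Then (i) and (ii) hold.

Fix $x$, choose $R$ with first row $\zeta(x)$, and write $R\mathbf B=(\tilde B^0,\dots,\tilde B^\ell)$. The other rows of $R$ form an orthonormal basis of the tangent space at $\zeta(x)$. In this basis the differential of $\tilde f$ has entries
\[
\int_0^T(D_tF^i)(\tilde B^0)\cdot d\tilde B^j_t,\qquad 1\le i\le m,\quad1\le j\le\ell .
\]
This is clear for polynomials and passes to the limit. The matrix has the law of $\gamma_F^{1/2}\Gamma$, with $\Gamma$ standard Gaussian and independent of $\gamma_F$. Now (iii) follows from $s(\gamma_F^{1/2}\Gamma)\ge\lambda_F^{1/2}s(\Gamma)$ and \eqref{gauss}, since the differential of $\zeta$ has a bounded inverse on $\Ball_2$.
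\end{proof}

For each $\ell$, fix a smooth probability density $\psi$ supported in $\Ball_1$. Let $d\theta$ be the uniform probability measure on $\Sph^{m-1}$. We call $a>0$ \emph{sufficient for} $(m,r)$ if, for every $\ell\ge m$, there are $\beta>m+r$, $K$ and $C$ such that
\begin{equation}
\int_{\Sph^{m-1}}\Big|\int_{\R^\ell}e^{i\tau\theta\cdot f(x)}\psi(x)\,dx\Big|\,d\theta\le C\tau^{-\beta}J,
\qquad J=1+\int_{\Ball_2}s(\partial f(x))^{-a}\,dx,
\label{osc}
\end{equation}
for all $\tau\ge1$ and all smooth $f:\R^\ell\to\R^m$ with $\|f\|_K\le1$.

\begin{theorem}[Reduction to finite dimensions]
\label{thm:reduction}
If $a$ is sufficient for $(m,r)$, then $q_*(m,r)\le a/2$.
\end{theorem}

\begin{proof}
Let $\E[\lambda_F^{-q}]<\infty$ with $2q>a$. Take $f$ from Theorem \ref{thm:slices} and put $\Lambda=1+\|f\|_K$. Apply \eqref{osc} to $f/\Lambda$ at frequency $\Lambda\tau$ and take expectations. By (i),
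\[
\int_{\Sph^{m-1}}\big|\E[e^{i\tau\theta\cdot F}]\big|\,d\theta\le C\tau^{-\beta}\Big(1+\int_{\Ball_2}\E\big[\Lambda^as(\partial f(x))^{-a}\big]dx\Big).
\]
The last integral is finite by (ii), (iii) and H\"older's inequality. Since $\beta>m+r$, the function $|t|^r\E[e^{it\cdot F}]$ is integrable, and Fourier inversion gives a $\mathcal C^r$ density.
\end{proof}

\section{Extremal functionals}
\label{sec:examples}

From now on we write $N=2(m+r)$. The standard Gaussian variables in this section are Wiener integrals of orthonormal elements of $H$, so Malliavin derivatives are ordinary gradients. We detect singularities with the following test.

\begin{lemma}[Fourier test]
\label{lem:test}
If $g\in L^1(\R^m)$ satisfies $\hat g(t)\ge c|t|^{-m-r}$ for large $|t|$, with $c>0$, then $g$ has no version of class $\mathcal C^r$ near the origin.
\end{lemma}

\begin{proof}
Take an even Schwartz function $\chi\ne0$ with $\hat\chi\ge0$ supported in $\{1\le|t|\le2\}$. All moments of $\chi$ vanish. If $g$ were $\mathcal C^r$ near $0$, Taylor's formula would give $\tau^m\int g(y)\chi(\tau y)\,dy=o(\tau^{-r})$ as $\tau\to\infty$. By Parseval's identity, this quantity equals $(2\pi)^{-m}\int\hat g(t)\hat\chi(t/\tau)\,dt\ge c'\tau^{-r}$.
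\end{proof}

\begin{theorem}[A quadratic example]
\label{thm:quadratic}
If $m\le\rho(m+r)+1$, there is a quadratic Gaussian polynomial $F$ in $\R^m$ that has no $\mathcal C^r$ density and satisfies $\E[\lambda_F^{-q}]<\infty$ for all $q<m+r$.
\end{theorem}

\begin{proof}
By the Hurwitz--Radon theorem, there is a linear family $E(t')$, $t'\in\R^{m-1}$, of square matrices of size $m+r$ with $E(t')^\top E(t')=|t'|^2I$. As in \cite{ALP}, for $t=(t',t_m)$ put
\[
P(t)=\begin{pmatrix}t_mI&E(t')\\E(t')^\top&-t_mI\end{pmatrix}.
\]
This matrix is symmetric, has trace zero, and satisfies $P(t)^2=|t|^2I$. Let $\xi$ be standard Gaussian in $\R^N$, and define $F$ by $t\cdot F=\frac12\xi^\top P(t)\xi$. Then $\gamma_F=|\xi|^2I$, so $\E[\lambda_F^{-q}]<\infty$ for $2q<N$. The eigenvalues of $P(t)$ are $\pm|t|$, each with multiplicity $m+r$. Hence
\[
\E[e^{it\cdot F}]=(1+|t|^2)^{-(m+r)/2},
\]
and Lemma \ref{lem:test} applies. For $r=1$, this is the Fourier transform of a multiple of $e^{-|y|}$.
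\end{proof}

In the remaining dimensions every linear family of Hessians has a singular member. We limit the effect of these members by making the family itself random.

\begin{theorem}[A cubic example]
\label{thm:cubic}
For all $m$ and $r$, there is a cubic Gaussian polynomial $F$ in $\R^m$ that has no $\mathcal C^r$ density and satisfies $\E[\lambda_F^{-q}]<\infty$ for all $q<q_0=m+r-(m-1)/4$.
\end{theorem}

\begin{proof}
Let $\xi\in\R^N$ and $W_1,\dots,W_m\in\R^{N\times N}$ have independent standard Gaussian entries, and set $F^i=\xi^\top W_i\xi$. Given $\xi$, the vector $F$ is centred Gaussian with covariance $|\xi|^4I$. Therefore, for $|t|\ge1$,
\[
\E[e^{it\cdot F}]=\E\big[e^{-|t|^2|\xi|^4/2}\big]\ge e^{-1/2}\,\PP\big(|\xi|^2\le|t|^{-1}\big)\ge c|t|^{-m-r}.
\]
By Lemma \ref{lem:test}, the density is not $\mathcal C^r$.

The derivatives with respect to the $W_i$ contribute $|\xi|^4I$ to $\gamma_F$. Given $\xi$, the gradients $\nabla_\xi F^i=(W_i+W_i^\top)\xi$ are independent and centred Gaussian, with covariance $\Sigma=2(|\xi|^2I+\xi\xi^\top)$. They are thus the rows of $\Gamma\Sigma^{1/2}$, where $\Gamma$ is an $m\times N$ standard Gaussian matrix independent of $\xi$. For every $\alpha\in[0,1]$ it follows that
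\[
\lambda_F\ge|\xi|^4+|\xi|^2s(\Gamma)^2\ge|\xi|^{4-2\alpha}s(\Gamma)^{2\alpha}.
\]
Since $4q_0=2N-m+1$, the number $\alpha=(N-m+1)/(2q_0)$ lies in $[0,1]$, and
\[
(4-2\alpha)q_0=N,\qquad2\alpha q_0=N-m+1.
\]
Independence and \eqref{gauss} give $\E[\lambda_F^{-q}]<\infty$ for $q<q_0$.
\end{proof}

\begin{remark}[The role of higher derivatives]
The improvement in Theorem \ref{thm:main}(ii) cannot be obtained from two Malliavin derivatives alone. Let $\xi=(\xi',\xi'')$ be standard Gaussian in $\R^m\times\R^m$, and let $F=|\xi|\xi'$. The second derivative of $F$ is bounded, and $\partial_{\xi'}F\ge|\xi|I$, so $\E[\lambda_F^{-q}]<\infty$ for all $q<m$. The event $\{\sqrt t\le|\xi''|\le1,\ |\xi'|\le t/(2|\xi''|)\}$ shows that $\PP(|F|\le t)\ge ct^m\log(1/t)$ for small $t$. The density is therefore unbounded near $0$, in every dimension $m$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}
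\label{sec:proof}

It remains to find sufficient exponents $a$. We shall cut the integral in \eqref{osc} into pieces on which the phase is essentially quadratic, sort the pieces into types, and count the pieces of each type in three ways. We use the following theorem.

\begin{theorem}[Adams, Lax and Phillips \cite{ALP}]
\label{thm:ALP}
Let $\omega\mapsto A_\omega$ be a linear map from $\R^m$ to the real symmetric matrices of size $2n$. If $A_\omega$ is invertible for every $\omega\neq0$, then $m\le\rho(n)+1$.
\end{theorem}

Fix $\ell\ge m$, $a>0$, a small $\kappa\in(0,1)$, and an integer $K>\ell$ with $\kappa(K-2)\ge2$. Let $\|f\|_K\le1$ and $J<\infty$. The positive constants $c$ and $C$ may depend on $m,r,\ell,a,\kappa,K,\psi$, but not on $f$ or $\tau$. Put
\[
\varepsilon=\tau^{-1/3},\qquad\eta=\varepsilon^{1-\kappa}.
\]
Since \eqref{osc} is trivial for bounded $\tau$, we may assume that $\varepsilon$ is small.

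A partition of unity on a lattice of spacing comparable to $\varepsilon$ gives $\psi=\sum_\nu\psi_\nu$. Here $z\mapsto\psi_\nu(x_\nu+\varepsilon z)$ is supported in $\Ball_1$ and bounded in $\mathcal C^K$, and the balls $x_\nu+\varepsilon\Ball_4$ lie in $\Ball_{3/2}$ and have bounded overlap. Define
\[
I_{\nu,\theta}=\int e^{i\tau\theta\cdot f}\psi_\nu\,dx,\qquad
M_\nu(z)=\varepsilon^{-1}\partial f(x_\nu)+\partial^2f(x_\nu)z,\qquad
A_{\nu,\theta}=\nabla^2(\theta\cdot f)(x_\nu).
\]
Thus $M_\nu$ is an affine function with values in the $m\times\ell$ matrices, and
\[
M_\nu(z+\zeta)^\top\theta=M_\nu(z)^\top\theta+A_{\nu,\theta}\zeta,\qquad\|A_{\nu,\theta}\|\le|\theta| .
\]
On $\Ball_4$ we have $\|\partial f(x_\nu+\varepsilon z)-\varepsilon M_\nu(z)\|\le8\varepsilon^2$. Markov's inequality and bounded overlap therefore give
\begin{equation}
\varepsilon^\ell\sum_\nu\big|\{z\in\Ball_4:s(M_\nu(z))\le t\}\big|\le CJ(\varepsilon t)^a\le CJ(\eta t)^a\qquad\text{for }t\ge\varepsilon .
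\label{sublevel}
\end{equation}

For $\theta\in\Sph^{m-1}$, let $1\ge h_1\ge\dots\ge h_\ell$ be the absolute values of the eigenvalues of $A_{\nu,\theta}$, and put
\[
n=\#\{i:h_i>\eta\},\qquad\Delta=\prod_{i\le n}\frac{h_i}{\eta}.
\]
Let $\Ker$ be the span of the eigenvectors with $h_i\le\eta$, and let $\Pi$ be the orthogonal projection onto the $n$-dimensional space $\Ker^\perp$.

Call the pair $(\nu,\theta)$ \emph{active} if $|M_\nu(z_0)^\top\theta|\le\eta$ for some $z_0\in\Ball_2$. For an active pair, the convex set
\[
E=\{z\in\Ball_3:|M_\nu(z)^\top\theta|\le2\eta\}
\]
contains $z_0+\{\zeta\in\Ball_1:|A_{\nu,\theta}\zeta|\le\eta\}$. In particular,
\begin{equation}
|E|\ge c\Delta^{-1},\qquad z_0+(\Ker\cap\Ball_1)\subset E .
\label{E}
\end{equation}
To measure the whole Jacobian on $E$, we use
\[
\Phi_t(M)=\det(I+t^{-2}MM^\top)^{1/2}.
\]
The \emph{type} of an active pair is the triple $(n,v,w)$ determined by $\eta^{-v},\eta^{-w}\in\{1,2,4,\dots\}$ and
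\[
\eta^{-v}\le\Delta<2\eta^{-v},\qquad\tfrac12\eta^{-w}<\max_{z\in E}\Phi_\eta(M_\nu(z))\le\eta^{-w}.
\]
We have $0\le v\le n$ and $w\ge0$. Since $\Phi_\eta(M_\nu(z))\le C\varepsilon^{-2m}$ on $\Ball_3$, there are at most $C\log^2(1/\varepsilon)$ types. The \emph{mass} of a type is
\[
\mu=\mu(n,v,w)=\varepsilon^\ell\sum_\nu\int_{\Sph^{m-1}}\mathbf 1\{(\nu,\theta)\text{ is active of type }(n,v,w)\}\,d\theta .
\]

\subsection{Useful lemmas}

We begin by estimating a single piece.

\begin{lemma}[Stationary phase]
\label{lem:phase}
For an active pair of type $(n,v,w)$, we have $|I_{\nu,\theta}|\le C\varepsilon^\ell\eta^{v/2}$. For a pair that is not active, $|I_{\nu,\theta}|\le C\varepsilon^{\ell+\kappa K}$.
\end{lemma}

\begin{proof}
Substitute $x=x_\nu+\varepsilon z$ and expand $\theta\cdot f$ to second order. Since $\tau\varepsilon^3=1$, the remainder multiplied by $\tau$ is bounded in $\mathcal C^K(\Ball_1)$, and we absorb it into the amplitude. Hence $I_{\nu,\theta}=\varepsilon^\ell\int e^{i\phi}\Psi\,dz$, where $\Psi$ is supported in $\Ball_1$, $\|\Psi\|_{\mathcal C^K}\le C$, and $\phi$ is a quadratic polynomial with $\nabla\phi(z)=\varepsilon^{-1}M_\nu(z)^\top\theta$.

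Integrate first over $\Ker^\perp$. In these variables, the Fourier transform of $e^{i\phi}$ has constant modulus $C\prod_{i\le n}(\varepsilon/h_i)^{1/2}\le C\Delta^{-1/2}$, and that of $\Psi$ is bounded in $L^1$. Parseval's identity gives the first estimate.

If the pair is not active, the convex set $\{M_\nu(z)^\top\theta:z\in\Ball_2\}$ misses $\Ball_\eta$. There is then a unit vector $e$ with $\partial_e\phi\ge\eta/\varepsilon=\varepsilon^{-\kappa}$ on $\Ball_2$. Since $\partial_e\phi$ is affine, it follows that $\partial_e\phi\ge\varepsilon^{-\kappa}+|\partial_e^2\phi|$ on $\Ball_1$. Thus $|\partial_e^j(1/\partial_e\phi)|\le j!\,\varepsilon^\kappa$ on $\Ball_1$ for every $j\ge0$. Integrating by parts $K$ times in the direction $e$ gives the second estimate.
\end{proof}

The first count uses the negative moment at the scale $\eta$.

\begin{lemma}[Counting by the moment bound]
\label{lem:A}
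Every type satisfies $\mu\le CJ\eta^{2a-v+w}$.
\end{lemma}

\begin{proof}
For every convex body $E\subset\R^\ell$ and every polynomial $P$ of degree at most $2m$,
\[
\int_E|P|^{1/2}\ge c\,|E|\max_E|P|^{1/2}.
\]
Indeed, by John's theorem and affine invariance we may assume $\Ball_1\subset E\subset\Ball_\ell$, and compactness gives $\int_{\Ball_1}|P|^{1/2}\ge c\max_{\Ball_\ell}|P|^{1/2}$. Take $P=\Phi_\eta(M_\nu(\cdot))^2$ and use \eqref{E}. For each pair of the given type, we obtain
\begin{equation}
\int_E\Phi_\eta(M_\nu(z))\,dz\ge c\,\eta^{v-w}.
\label{remez}
\end{equation}
On the other hand, for any $m\times\ell$ matrix $M$,
\[
\Phi_\eta(M)\int_{\Sph^{m-1}}\mathbf 1\{|M^\top\theta|\le2\eta\}\,d\theta\le C\,\mathbf 1\{s(M)\le2\eta\}.
\]
To see this, note that the segments joining the origin to these $\theta$ lie in the ellipsoid $\{y:|y|^2+\eta^{-2}|M^\top y|^2\le5\}$, whose volume is $C/\Phi_\eta(M)$. Now integrate \eqref{remez} over the pairs of the given type and exchange the integrals in $\theta$ and $z$. By \eqref{sublevel} with $t=2\eta$, we get $\mu\eta^{v-w}\le CJ\eta^{2a}$.
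\end{proof}

The second count says that near-critical points with a Hessian of rank $n$ occupy a set of codimension $n$.

\begin{lemma}[Counting by the rank of the Hessian]
\label{lem:B}
Every type satisfies $\mu\le C\varepsilon^{-\kappa\ell}\eta^n$.
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Fix $\theta$, and cover $\Ball_{3/2}$ by at most $C\varepsilon^{-\kappa\ell}$ disjoint cubes of side $\varepsilon^\kappa$. On each cube, let $g$ be the Taylor polynomial of $\theta\cdot f$ of degree $K-1$ at the centre. The gradients and Hessians of $g$ and $\theta\cdot f$ differ by at most $C\varepsilon^{\kappa(K-2)}\le C\varepsilon^2$.

Let $S,S'\subset\{1,\dots,\ell\}$ have $n$ elements each. Within one cube, freeze the coordinates outside $S'$ and consider the polynomial map $x_{S'}\mapsto(\partial_ig)_{i\in S}$. By B\'ezout's theorem, each value has at most $K^n$ preimages at which the Jacobian is nonzero. Apply the area formula, integrate over the frozen coordinates, and sum over the cubes. This gives
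\begin{equation}
\int_{\Ball_{3/2}\cap\{|\nabla g|\le C\eta^2\}}\ \sum_{S,S'}\big|\det(\nabla^2g)_{S,S'}\big|\,dx\le C\varepsilon^{-\kappa\ell}\eta^{2n}.
\label{bezout}
\end{equation}
Suppose that $(\nu,\theta)$ has type $(n,v,w)$. On $x_\nu+\varepsilon E$ we have $|\nabla g|\le C\eta^2$ and $\|\nabla^2g-A_{\nu,\theta}\|\le C\varepsilon\le\eta/2$. The product of the $n$ largest singular values of $\nabla^2g$ is therefore at least $2^{-n}\eta^n\Delta$ there, and so is the integrand in \eqref{bezout}. By \eqref{E}, this set contributes at least $c\varepsilon^\ell\eta^n$ to the integral. Bounded overlap now gives
\[
\varepsilon^\ell\,\#\{\nu:(\nu,\theta)\text{ has type }(n,v,w)\}\le C\varepsilon^{-\kappa\ell}\eta^n,
\]
and it remains to integrate over $\theta$.
\end{proof}

These two counts yield the classical exponent. The third count uses topology to enlarge the set on which $s(M_\nu)$ is small. We shall apply \eqref{sublevel} as follows. Let $t\in[\eta,1]$, and suppose that $|\{z\in\Ball_4:s(M_\nu(z))\le Ct\}|\ge ct^k$ for every $\nu$ that occurs in a pair of a given type. Then
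\begin{equation}
\mu\le CJ\eta^at^{a-k}.
\label{third}
\end{equation}

\begin{lemma}[Gain from one singular Hessian]
\label{lem:C1}
Assume $m>\rho(m+r)+1$. Every type with $n=N$ and $w\le1$ satisfies
\[
\mu\le CJ\eta^{a+(1-w)(a-N+1)}.
\]
\end{lemma}

\begin{proof}
Fix a pair $(\nu,\theta)$ of this type, omit the index $\nu$, and put $t=\eta^{1-w}$. On $E$ we have $\|M(z)\|\le\eta\,\Phi_\eta(M(z))\le t$. By \eqref{E}, it follows that $|A_\omega\zeta|\le2t$ for all unit vectors $\omega\in\R^m$ and $\zeta\in\Ker$. Since $A_\omega$ is symmetric,
\[
\|A_\omega-\Pi A_\omega\Pi\|\le4t\qquad\text{for all }\omega\in\Sph^{m-1}.
\]
The operators $\Pi A_\omega\Pi$ form a linear family of symmetric operators on $\Ker^\perp$, which has dimension $2(m+r)$. By Theorem \ref{thm:ALP}, there is a unit vector $\omega$ for which the rank is at most $N-1$. The set $\{\zeta\in\Ball_1:|\Pi A_\omega\Pi\zeta|\le t\}$ then has volume at least $ct^{N-1}$. On this set,
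\[
s(M(z_0+\zeta))\le|M(z_0)^\top\omega|+|A_\omega\zeta|\le6t .
\]
Now apply \eqref{third} with $k=N-1$.
\end{proof}

For a gain proportional to $m$, we need many kernel directions. They are supplied by a known consequence of Atiyah's method \cite{Atiyah} (see also \cite{Yuz}), whose derivation we recall. A bilinear map is called \emph{nonsingular} if it vanishes only when one of its arguments does.

\begin{lemma}[Nonsingular bilinear maps]
\label{lem:atiyah}
If there is a nonsingular bilinear map $\R^u\times\R^k\to\R^n$ with $u,k\ge1$, then $k\le n-u/2+1+\log_2n$.
\end{lemma}

\begin{proof}
Let $L$ be the tautological line bundle over $\R P^{u-1}$. The map embeds $kL$ in the trivial bundle of rank $n$. After tensoring with $L$, we see that $nL$ has a trivial subbundle of rank $k$. Let $x=[L]-1\in\widetilde{KO}(\R P^{u-1})$, so that $x^2=-2x$. By \cite{Atiyah}, the Grothendieck operations satisfy
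\[
0=\gamma^i(nx)=\binom ni(-2)^{i-1}x\qquad\text{for }i>n-k.
\]
By \cite{Adams}, $x$ has order $2^\varphi$, where $\varphi$ counts the integers in $[1,u-1]$ congruent to $0$, $1$, $2$ or $4$ modulo $8$. In particular, $\varphi\ge u/2-1$. Take $i=n-k+1$, which lies in $[1,n]$. Any power of $2$ dividing $\binom ni$ is at most $n$, so $n-k+\log_2n\ge\varphi$.
\end{proof}

We must also allow some singular values of $M_\nu$ to be large. The next lemma isolates them.

\begin{lemma}[Compression at a maximum]
\label{lem:compress}
Let $M_0$ be an $m\times\ell$ diagonal matrix with entries $s_1\ge\dots\ge s_m\ge0$, exactly $j$ of which exceed $t$. If $\Phi_t(M_0+hM_1)\le\Phi_t(M_0)$ for all $h\in[0,1]$, then $|(M_1)_{il}|\le Ct$ for all $i,l>j$.
\end{lemma}

\begin{proof}
By scaling, take $t=1$, and put $P=s_1\cdots s_j$. By the Cauchy--Binet formula, $\Phi_1(M)^2$ is the sum of the squares of all minors of $M$, including the empty minor $1$. Each minor of $M_0+hM_1$ is thus a polynomial in $h$ of degree at most $m$, bounded on $[0,1]$ by $\Phi_1(M_0)\le2^{m/2}P$. Its derivative at $0$ is therefore at most $CP$ in absolute value.

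For the leading $j\times j$ minor, this derivative is $PS$, where $S=\sum_{k\le j}(M_1)_{kk}/s_k$. Hence $|S|\le C$. For the minor with rows $\{1,\dots,j,i\}$ and columns $\{1,\dots,j,l\}$, the derivative is $P[(M_1)_{il}+(M_0)_{il}S]$. Since $|(M_0)_{il}|\le1$, the claim follows.
\end{proof}

\begin{lemma}[Gain from a cone of kernel directions]
\label{lem:C2}
Every type with $n\ge m$ and $2w<m$ satisfies
\[
\mu\le CJ\eta^{a+(a-k)/2},\qquad\text{where}\quad k=n-\frac m2+3w+1+\log_2n .
\]
\end{lemma}

\begin{proof}
Fix a pair of this type, omit the index $\nu$, and put $t=\eta^{1/2}$. Let $z_*$ maximise $\Phi_t(M(z))$ over $E$, and let $j$ be the number of singular values of $M(z_*)$ that exceed $t$. Then $\eta^{-j/2}\le\Phi_\eta(M(z_*))\le\eta^{-w}$, so $j\le2w<m$. Let $U\subset\R^m$ and $V\subset\R^\ell$ be the orthogonal complements of the corresponding $j$ left and right singular vectors.

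Since $E$ is convex, Lemma \ref{lem:compress} applies, in the singular bases, to $M_0=M(z_*)$ and $M_1=M(z)-M(z_*)$ for any $z\in E$. It gives $|\xi\cdot A_\omega(z-z_*)|\le Ct$ for unit vectors $\omega\in U$ and $\xi\in V$. Use this with $z=z_0$ and with $z=z_0+\zeta$, where $\zeta\in\Ker\cap\Ball_1$. By the symmetry of $A_\omega$, we obtain
\begin{equation}
|(I-\Pi)A_\omega\xi|\le Ct\,|\omega||\xi|\qquad\text{for }\omega\in U,\ \xi\in V .
\label{block}
\end{equation}
Consider the cone
\[
Z=\{\xi\in V:\ \Pi A_\omega\xi=0\text{ for some unit vector }\omega\in U\}.
\]
We have $|M(z_*)^\top\omega|\le t$ for unit $\omega\in U$. Together with \eqref{block}, this shows that
\[
s(M(z_*+\xi))\le Ct\qquad\text{on }Z_t=\{\xi\in\Ball_1:\operatorname{dist}(\xi,Z)\le t\}.
\]

It remains to bound $|Z_t|$ from below. Let $k_0$ be the largest dimension of a subspace $V'\subset V$ with $V'\cap Z=\{0\}$. The bilinear map $U\times V'\to\Ker^\perp$ given by $(\omega,\xi)\mapsto\Pi A_\omega\xi$ is nonsingular. Lemma \ref{lem:atiyah} yields
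\[
k_0\le n-\frac{m-j}2+1+\log_2n,
\]
and this also holds if $k_0=0$, because $n\ge m$. Hence $k_1=k_0+j$ satisfies $k_1\le k$.

If $k_1\ge\ell$, then $|Z_t|\ge|\Ball_t|\ge ct^{k_1}$. Otherwise, let $Y\subset\R^\ell$ be a uniformly random subspace of dimension $k_1+1$. Since $\dim(Y\cap V)>k_0$, the subspace $Y$ always contains a line of $Z$. Thus $Z_t\cap Y$ contains a tube of radius $t/4$ in $Y$ around the part of this line where $1/2\le|\xi|\le3/4$. Using polar coordinates,
\[
|Z_t|=c\,\E\int_{Z_t\cap Y}|\xi|^{\ell-k_1-1}\,d\xi\ge ct^{k_1}.
\]
In both cases $|Z_t|\ge ct^k$, and \eqref{third} gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The lower bounds in (i) and (iii) are Theorems \ref{thm:quadratic} and \ref{thm:cubic}.

For the upper bounds, we first observe that $a$ is sufficient if there is $c_0>0$, independent of $\kappa$ and $K$, such that every type satisfies
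\begin{equation}
\mu\,\eta^{v/2}\le CJ\varepsilon^{-\kappa\ell}\eta^{3N/2+c_0}.
\label{goal}
\end{equation}
Indeed, by Lemma \ref{lem:phase}, the left-hand side of \eqref{osc} is then at most
\[
C\varepsilon^{\kappa K}+CJ\log^2(1/\varepsilon)\,\varepsilon^{(1-\kappa)(3N/2+c_0)-\kappa\ell}.
\]
Choosing first $\kappa$ small and then $K$ large makes this at most $CJ\varepsilon^{3N/2+c_0/2}$. This is \eqref{osc} with $\beta=m+r+c_0/6$.

Lemmas \ref{lem:A} and \ref{lem:B} give $\mu\eta^{v/2}\le CJ\varepsilon^{-\kappa\ell}\eta^{\max(e_1,e_2)}$, where
\[
e_1=2a-\frac v2+w,\qquad e_2=n+\frac v2 .
\]

\medskip\noindent\textbf{Case 1: the classical exponent.}
Let $a>N$. Since $v\le n$ and $w\ge0$, we have $\frac34e_1+\frac14e_2\ge\frac32a$. Hence \eqref{goal} holds with $c_0=\frac32(a-N)$. Theorem \ref{thm:reduction} gives $q_*(m,r)\le m+r$ for all $m$ and $r$, which completes (i).

\medskip
In the two remaining cases, $a=N-g$ with $g>0$. We need only consider types for which both $e_1$ and $e_2$ are smaller than $3N/2+c_0$. Since $e_1+e_2=2a+n+w$ and $e_1\ge2a-n/2+w$, such types satisfy
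\begin{equation}
n+w<N+2g+2c_0,\qquad n>N-4g-2c_0+2w .
\label{window}
\end{equation}
For these types it is enough to prove $\mu\eta^{v/2}\le CJ\eta^{e_3}$ with $e_1+e_3\ge3N+2c_0$.

\medskip\noindent\textbf{Case 2: $m>\rho(m+r)+1$.}
Let $0<g<1/4$ and $2c_0=1-4g$. Then \eqref{window} gives
\[
N-1+2w<n<N+1 .
\]
Since $n$ is an integer, $n=N$ and $w<1/2$. Lemma \ref{lem:C1} applies and gives $e_3=a+(1-w)(1-g)+v/2$. Therefore
\[
e_1+e_3=3a+w+(1-w)(1-g)\ge3a+1-g=3N+2c_0 .
\]
Thus $N-g$ is sufficient. Letting $g\uparrow1/4$ in Theorem \ref{thm:reduction} proves (ii).

\medskip\noindent\textbf{Case 3: the upper bound in (iii).}
Let $g=(m-12-2\log_2(m+r))/18$ and $c_0=1/2$. By Case 1 we may assume $g>0$, so that $m>12$ and $g<m/18$. From \eqref{window} we get $3w<6g+2$ and $N-4g-1<n<N+2g+1$. Hence $2w<m$ and $m\le n\le2N$. Lemma \ref{lem:C2} applies and gives $e_3=a+(a-k)/2+v/2$. Using \eqref{window} and $\log_2n\le2+\log_2(m+r)$, we find
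\begin{align*}
e_1+e_3&=\frac{7a}2-\frac{n+w}2+\frac m4-\frac{1+\log_2n}2\\
&\ge3N-\frac{9g}2+\frac m4-2-\frac12\log_2(m+r)\ =\ 3N+1 .
\end{align*}
Thus $N-g$ is sufficient, and $q_*(m,r)\le m+r-g/2$.

\medskip
Finally, $\rho(n)\ge n-1$ exactly when $n\in\{1,2,4,8\}$, and $\rho(n)\ge n-2$ exactly when $n\in\{1,2,3,4,8\}$. Taking $n=m$ and $n=m+1$, respectively, gives the two lists of dimensions.
\end{proof}

\section{Diffusion processes}
\label{sec:sde}

We now return to the equation
\begin{equation}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x,
\label{sde}
\end{equation}
with smooth coefficients whose spatial derivatives of every positive order are bounded. The components of $X_T$ then belong to $\DD^\infty$ \cite[Theorem 2.2.2]{Nualart}.

By It\^o's formula, the monomials of degree at most three in the coordinates of a Brownian motion solve an equation of the form \eqref{sde} with affine coefficients. The examples in Theorems \ref{thm:quadratic} and \ref{thm:cubic} are linear images of such a solution. Consequently, Theorem \ref{thm:main} remains true as stated if $F$ is restricted to $m$-dimensional linear observations of solutions of \eqref{sde}, with state and noise of arbitrary dimension.

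If $F$ is the whole state, the upper bounds still apply. Our lower bound is weaker in this setting, and we do not claim that the exceptional dimensions persist. It does show that the exponent $2(m+1)$ cannot be reduced by more than a factor of about four.

\begin{corollary}[Score of a nonlinear SDE]
Let $X$ solve \eqref{sde} in $\R^m$.
\begin{enumerate}[label=(\roman*)]
\item If $\E[\lambda_{X_T}^{-q}]<\infty$ for some $q>q_*(m,1)$, then the density $p_T$ is $\mathcal C^1$, and \eqref{score} holds at every point of $\{p_T>0\}$. It suffices to take $q>m+1$, or $q>m+7/8$ if $m\notin\{1,2,3,7\}$.
\item For every $m\ge3$, there are coefficients, bounded together with all their derivatives, such that $\E[\lambda_{X_T}^{-q}]<\infty$ for all $q<(m-1)/2$ and $p_T$ is continuous and positive, but the score has no continuous version.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems \ref{thm:main} and \ref{thm:score}, since $q_*(m,1)\ge(3m+5)/4\ge2$.

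For (ii), let $n=2(m-1)$. Choose smooth nonnegative functions $\phi_1,\chi_1,\dots,\phi_n,\chi_n,\alpha,\beta$, supported in disjoint subintervals of $(0,T)$ in this order, with
\[
\int\phi_i^2=\int\chi_i=\int\alpha^2=\int\beta^2=1.
\]
Let $g(u)=u^2/(1+u^2)$, and let $h\in\mathcal C_c^\infty(\R)$ satisfy $h(v)=v$ on $[0,n]$. Write $X=(U,V,Z)$ and $B=(B^1,B^2,B')$, both with values in $\R\times\R\times\R^{m-2}$. Starting from $X_0=0$, solve
\begin{align*}
dU_t&=\Big(\sum_i\phi_i(t)+\beta(t)\Big)dB^1_t,\\
dV_t&=\sum_i\chi_i(t)\,g(U_t)\,dt+\beta(t)\,dB^2_t,\\
dZ_t&=\alpha(t)\,h(V_t)\,dB'_t .
\end{align*}
Put $S_i=\sum_{j\le i}\int\phi_j\,dB^1$ and $A=\sum_{i\le n}g(S_i)$. Then
\[
X_T=(S_n+\zeta_1,\ A+\zeta_2,\ A\zeta'),
\]
where $\zeta=(\int\beta\,dB^1,\int\beta\,dB^2,\int\alpha\,dB')$ is standard Gaussian in $\R^m$ and independent of the $S_i$. The Gaussian vector $(S_i)_{i\le n}$ is nondegenerate, so $\PP(A\le t)$ is comparable to $t^{m-1}$ for small $t$. Differentiating in $\zeta$ alone gives $\lambda_{X_T}\ge\min(1,A^2)$, which proves the moment bound.

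Writing $\varphi$ for the standard Gaussian density in any dimension, we have
\[
p_T(u,v,z)=\E\big[\varphi(u-S_n)\,\varphi(v-A)\,A^{-(m-2)}\varphi(z/A)\big].
\]
This function is positive, and it is continuous because $\E[A^{-(m-2)}]<\infty$. For $|t|\ge2$, the Fourier transform of $z\mapsto p_T(0,0,z)$ satisfies
\[
\E\big[\varphi(S_n)\varphi(A)e^{-A^2|t|^2/2}\big]\ge c\,\PP(A\le|t|^{-1})\ge c\,|t|^{-(m-2)-1},
\]
where we used that $|S_n|\le1$ when $A\le1/2$. By Lemma \ref{lem:test} in dimension $m-2$, the density $p_T$ is not $\mathcal C^1$. If the score had a continuous version, the distributional gradient of $p_T$ would be continuous, and $p_T$ would be $\mathcal C^1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adams} J. F. Adams, Vector fields on spheres, \emph{Ann. of Math.} 75 (1962), 603--632.

\bibitem{ALP} J. F. Adams, P. D. Lax and R. S. Phillips, On matrices whose real linear combinations are nonsingular, \emph{Proc. Amer. Math. Soc.} 16 (1965), 318--322; correction, 17 (1966), 945--947.

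\bibitem{Atiyah} M. F. Atiyah, Immersions and embeddings of manifolds, \emph{Topology} 1 (1962), 125--132.

\bibitem{BC} V. Bally and L. Caramellino, Riesz transform and integration by parts formulas for random variables, \emph{Stochastic Process. Appl.} 121 (2011), 1332--1355.

\bibitem{Bouleau} N. Bouleau, \emph{Error Calculus for Finance and Physics}, de Gruyter, 2003.

\bibitem{CCL} H. Chen, Y. Chen and Y. Liu, Optimal Sobolev rate for Gaussian density approximation of Wiener chaos vectors, arXiv:2609.07066.

\bibitem{GHS} I. Glazer, Y. I. Hendel and S. Sodin, Integrability of pushforward measures by analytic maps, arXiv:2202.12446.

\bibitem{Gressman} P. T. Gressman, Generalized curvature for certain Radon-like operators of intermediate dimension, \emph{Indiana Univ. Math. J.} 68 (2019), 201--246.

\bibitem{HMP} R. Herry, D. Malicet and G. Poly, Regularity of laws via Dirichlet forms: application to quadratic forms in independent and identically distributed random variables, arXiv:2303.09488.

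\bibitem{Kane} D. Kane, A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions, \emph{Ann. Probab.} 45 (2017), 1612--1679.

\bibitem{Kosov} E. Kosov, Oscillatory integrals with polynomial phase and regularity of distributions, arXiv:2511.02679.

\bibitem{KZ} E. Kosov and A. Zhukova, Nondegeneracy and regularity of polynomial pushforwards, arXiv:2608.01516.

\bibitem{Malliavin} P. Malliavin, \emph{Stochastic Analysis}, Springer, 1997.

\bibitem{MGW} E. Mirafzali, U. Gupta, P. Wyrod, F. Proske, D. Venturi and R. Marinescu, Malliavin calculus for score-based diffusion models, arXiv:2503.16917.

\bibitem{Survey} E. Mirafzali and R. Marinescu, Geometry and stochastic analysis of flow and diffusion models: a survey, arXiv:2611.12107.

\bibitem{MPG} E. Mirafzali, F. Proske, U. Gupta, D. Venturi and R. Marinescu, A Malliavin calculus approach to score functions in diffusion generative models, arXiv:2507.05550.

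\bibitem{Ni} A. Ni, Divergence-kernel formulas for scores of random dynamical systems, arXiv:2507.04035.

\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{Shigekawa} I. Shigekawa, \emph{Stochastic Analysis}, American Mathematical Society, 2004.

\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole, Score-based generative modeling through stochastic differential equations, \emph{ICLR}, 2021.

\bibitem{Sun} J. Sun, L. Nguyen, N. Jiang, W. Chu and Y. Li, A probabilistic score estimation using the Bismut--Elworthy--Li formula, arXiv:2611.03915.

\bibitem{Yuz} S. Yuzvinsky, Orthogonal pairings of Euclidean spaces, \emph{Michigan Math. J.} 28 (1981), 131--145.

\bibitem{Zhang} H. Zhang, Boundedness of the density of Wiener functionals with low regularity, arXiv:2610.33578.

\end{thebibliography}

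\end{document}
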